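# A THREE-QUARTERS DELAY LAW FOR A SELF-ADAPTIVE METHOD FOR THE SPLIT FEASIBILITY PROBLEM WITH MULTIPLE OUTPUT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, two relaxed viscosity algorithms of Zhang, Guan and Yang are studied when the half-spaces used at step $n$ may be built at any of the last $d_n$ iterates. Suppose that $d_n$, the viscosity parameter $\alpha_n$ and the safeguard $\varepsilon_n$ in the self-adaptive step size are asymptotic to multiples of powers of $n$. With a constant safeguard, the self-adaptive algorithm converges strongly for all consistent problems, all such delays and all summable perturbations if and only if $d_n=o(\alpha_n^{-3/4})$. For the algorithm with prescribed step sizes the exponent is $1/2$. Under a linear error bound, the exact worst-case order of the distance to the solution set is determined for both algorithms. The safeguard $\varepsilon_n=\alpha_n^2d_n^3$ gives the order $\alpha_nd_n$ whenever this tends to zero, and no choice of step sizes improves it. The main lower bounds come from an orbit which, after finitely many perturbations, rotates around the solution forever.

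2020 *Mathematics Subject Classification.* Primary 90C25; Secondary 47H10, 47J25.

*Key words and phrases.* Split feasibility problem with multiple output sets, strong convergence, unbounded delay, self-adaptive step size, lower bound.

## 1. Introduction

Let $A$ be a bounded linear operator between two real Hilbert spaces, and let $C$ and $Q$ be closed convex subsets of these spaces. The split feasibility problem of Censor and Elfving [3] asks for a point $x^*\in C$ with $Ax^*\in Q$. The standard method for it is Byrne's CQ algorithm [2]. Yang [16] replaced the sets in that algorithm by half-spaces, and López et al. [12] gave a step size which does not involve $\|A\|$.

Censor et al. [4] allowed several sets on each side, and Reich, Truong and Mai [14] allowed several operators. In 2024, Zhang, Guan and Yang [17] combined the two extensions. A constraint $x\in C_i$ is an output constraint whose operator is the identity, so their problem can be written as follows: find
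$$x^*\in S=\bigcap_{j=1}^m A_j^{-1}(Q_j),\qquad Q_j=\{y\in H_j:q_j(y)\le0\},\tag{1.1}$$
where $A_j:H\to H_j$ are bounded linear operators and $q_j$ are convex functions. They proposed the scheme of viscosity type (see [13])
$$y_n=x_n+e_n,\qquad x_{n+1}=\alpha_ng(y_n)+(1-\alpha_n)\big(y_n-\tau_n\nabla f_n(y_n)\big),\tag{1.2}$$
$$f_n(x)=\frac12\sum_{j=1}^m\lambda_j\operatorname{dist}(A_jx,Q_j^n)^2.\tag{1.3}$$
Here $g$ is a contraction, $e_n$ is a perturbation, $\lambda_j>0$, and $Q_j^n$ is the half-space obtained by linearizing $q_j$ at $A_jx_n$. They proved strong convergence for prescribed step sizes $\tau_n$, and for the self-adaptive step size
$$\tau_n=\frac{\rho_nf_n(y_n)}{\|\nabla f_n(y_n)\|^2+\varepsilon_n}\tag{1.4}$$
with a bounded positive sequence $\{\varepsilon_n\}$. We call $\varepsilon_n$ the *safeguard*.

In (1.2) the half-spaces are built at one point, $x_n$, and applied at another, $y_n$. In [17] these points are close by hypothesis. We ask how far the two operations can be separated, and we allow each half-space to be built at any of the last $d_n$ iterates. This happens when the subgradients of the different outputs arrive late. An old half-space still contains $Q_j$, so using it never increases the distance to a solution.

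Delays have been studied for other methods. Elsner, Koltracht and Neumann [6] treated paracontractions with bounded delays. Heaton and Censor [10] proved weak convergence for nonexpansive operators with delays at most $d$ and relaxations below $1/(2d+1)$. Hannah and Yin [8] allowed unbounded delays. For deterministic delays, they use delay-dependent step sizes and obtain convergence along subsequences of bounded delay. The closest model to ours is that of Combettes and Eckstein [5], who project the current point onto a half-space assembled from old data. Their weak and strong convergence theorems assume bounded delays.

Motivated by these works, we determine which delays (1.2) tolerates and what they cost. Suppose that $\alpha_n$, $\varepsilon_n$ and $d_n$ are of power type (Definition 2.1), and put
$$R_n=(\alpha_n\varepsilon_n)^{1/3}+\min\Big\{\alpha_nd_n^2,\ \frac{\alpha_n^3d_n^4}{\varepsilon_n}\Big\}.\tag{1.5}$$
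For prescribed step sizes we put $\varepsilon_n=0$ and $1/0=\infty$, so that $R_n=\alpha_nd_n^2$. The second term of (1.5) is the price of the delay. Under the standing assumptions of Section 3 we prove the following.

- Strong convergence holds for all problems, delays and summable perturbations if and only if $R_n\to0$.
- Under a linear error bound and with $\|e_n\|=O(\alpha_n)$, the worst-case order of $\operatorname{dist}(x_n,S)$ is exactly $\min\{1,R_n\}$.
- No choice of step sizes in (1.2) has a worst-case order smaller than $\min\{1,\alpha_nd_n\}$.

Thus the safeguard does more than prevent division by zero. A constant safeguard raises the critical delay from $\alpha_n^{-1/2}$ to $\alpha_n^{-3/4}$, and delays up to $\alpha_n^{-2/3}$ do not change its worst-case order at all. The examples behind the first two statements use suitably chosen delays and finitely many nonzero perturbations.

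Section 2 contains the definitions and lemmas that we need. The upper and lower bounds are proved in Section 3. Their consequences are collected in Section 4, and Section 5 gives two examples.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$, and $u_n\asymp v_n$ if $u_n=O(v_n)$ and $v_n=O(u_n)$. The metric projection onto a nonempty closed convex set $D$ satisfies
$$\langle x-P_Dx,\,x-w\rangle\ge\|x-P_Dx\|^2,\qquad w\in D.\tag{2.1}$$
If $S\ne\emptyset$ and $g$ is a contraction, then $P_Sg$ has a unique fixed point $z$. It is characterized by
$$z\in S,\qquad\langle g(z)-z,\,x-z\rangle\le0\quad\forall x\in S.\tag{2.2}$$

**Definition 2.1.** A positive sequence $\{u_n\}$ is of *power type* if $n^{\omega}u_n$ has a finite positive limit for some $\omega\in\mathbb R$.

Sums, products, powers, minima and maxima of such sequences are again of power type. Each of them has a limit in $[0,\infty]$, and satisfies $u_k/u_n\to1$ when $n\to\infty$ and $k/n\to1$. If $\{\alpha_n\}$ is of power type and $\sum\alpha_n=\infty$, then $\inf_n n\alpha_n>0$.

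**Definition 2.2.** Problem (1.1) has a *linear error bound* if on every bounded subset of $H$ there is a constant $K$ such that $\operatorname{dist}(x,S)\le K\max_jq_j(A_jx)_+$.

**Lemma 2.3** (Demiclosedness principle [1]). *If $T$ is a nonexpansive mapping on a Hilbert space, $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$, then $Tu=u$.*

The next lemma is a version for windows of a lemma of He and Yang [9]. Related lemmas for delayed recursions can be found in [7].

**Lemma 2.4.** *Let $\{V_n\}$ and $\{\delta_n\}$ be bounded, let $V_n,E_n\ge0$, and let $\bar\alpha_n\in(0,1)$ with $\sum\bar\alpha_n=\infty$. Assume that*
$$V_{n+1}\le(1-\bar\alpha_n)V_n+\bar\alpha_n\delta_n-E_n,\qquad n\ge1.\tag{2.3}$$
*Let $W_n$ be a set of consecutive positive integers with largest element $n$, and let $\chi\ge0$. Suppose that $\limsup\delta_n\le\chi$ along every subsequence on which*
$$E_n=O(\bar\alpha_n)\quad\text{and}\quad\sum_{k\in W_n}E_k=O\Big(\sum_{k\in W_n}\bar\alpha_k\Big).\tag{2.4}$$
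*Then $\limsup_{n\to\infty}V_n\le\chi$.*

*Proof.* Let $K>0$ bound $\{V_n\}$ and $\{\delta_n\}$. Call $I=\{\ell,\dots,n\}$ *heavy* if $\sum_IE_k\ge2K\sum_I\bar\alpha_k$. For a heavy $I$, summing (2.3) gives
$$V_{n+1}\le V_\ell-K\sum_I\bar\alpha_k\le V_\ell\Big(1-\sum_I\bar\alpha_k\Big)\le V_\ell\prod_I(1-\bar\alpha_k).$$
Fix $\chi'>\chi$. If $n$ is large and neither $\{n\}$ nor $W_n$ is heavy, then $\delta_n\le\chi'$ by hypothesis. In that case $V_{n+1}-\chi'\le(1-\bar\alpha_n)(V_n-\chi')$.

In all cases, $U_n=(V_n-\chi')/\prod_{k<n}(1-\bar\alpha_k)$ satisfies $U_{n+1}\le\max_{\ell\le n}U_\ell$ for large $n$. Hence $\{U_n\}$ is bounded above. Since the product tends to zero, $\limsup V_n\le\chi'$. □

## 3. Main results

The following assumptions are in force from now on.

(A1) The set $S$ is nonempty.

(A2) Each $q_j:H_j\to\mathbb R$ is convex and continuous, and $\partial q_j$ is bounded on bounded sets.

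(A3) The mapping $g:H\to H$ is a contraction with coefficient $c\in[0,1)$. Moreover $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

Let $d_n\ge1$ be integers and put $W_n=\{k\ge1:n-d_n<k\le n\}$. At step $n$, for each $j$, take any $\sigma_j(n)\in W_n$, put $w_j^n=A_jx_{\sigma_j(n)}$, and take any $\zeta_j^n\in\partial q_j(w_j^n)$. Define $f_n$ by (1.3) with
$$Q_j^n=\{y\in H_j:q_j(w_j^n)+\langle\zeta_j^n,y-w_j^n\rangle\le0\}\supset Q_j.\tag{3.1}$$
Then $\nabla f_n(x)=\sum_j\lambda_jA_j^*(I-P_{Q_j^n})A_jx$. Put $L=\sum_j\lambda_j\|A_j\|^2$.

**Algorithm 1.** Iterate (1.2) with prescribed step sizes such that $0<\inf\tau_n\le\sup\tau_n<2/L$. For this algorithm $\varepsilon_n=0$ by convention.

**Algorithm 2.** Iterate (1.2) with the step size (1.4), where $\varepsilon_n>0$ and $0<\inf\rho_n\le\sup\rho_n<4$.

The case $d_n\equiv1$ gives the algorithms of [17]. We use the notation
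$$p_n=y_n-\tau_n\nabla f_n(y_n),\qquad s_n=\|p_n-y_n\|,\qquad\eta_n=\tau_nf_n(y_n).$$
The letter $M$ denotes constants which do not depend on $n$.

**Lemma 3.1.** *For both algorithms there is $\delta_0>0$ such that the following hold.*

(a) *If $S$ contains the closed ball with center $w$ and radius $r\ge0$, then*
$$\|p_n-w\|^2\le\|y_n-w\|^2-\delta_0\eta_n-2rs_n.$$

(b) *For a finite set $I$ of indices and $E=\sum_I\eta_k$, we have $\sum_Is_k\le2(|I|E)^{1/2}$. For Algorithm 2 we also have*
$$\sum_Is_k\le2L^{1/2}\Big(\sum_I\varepsilon_k^{-1}\Big)^{1/4}E^{3/4}.$$

(c) $f_n(y_n)\le M\big(\eta_n+(\varepsilon_n\eta_n)^{1/2}\big)$.

(d) *Let $\|e_n\|\le\alpha_n\mu_n+\mu_n'$, where $\mu_n\ge0$ is bounded and $\mu_n'\ge0$ is summable. Then $\{x_n\}$, $\{y_n\}$ and $\{p_n\}$ are bounded, $\|x_{n+1}-p_n\|\le M\alpha_n$, and*
$$q_j(A_jx_n)\le M\Big(f_n(y_n)^{1/2}+\sum_{k\in W_n}(s_k+\alpha_k+\|e_k\|)\Big).\tag{3.2}$$

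*Proof.* By (2.1) and the Cauchy–Schwarz inequality,
$$\langle\nabla f_n(y),y-w\rangle\ge2f_n(y)\quad(w\in S),\qquad\|\nabla f_n(y)\|^2\le2Lf_n(y).$$
Both step size rules give $s_n^2\le(4-\delta_0)\eta_n$ for some $\delta_0>0$. Expanding $\|p_n-w\|^2$ proves (a) for $r=0$. If $r>0$ and $s_n>0$, apply this case to the point $w+r(y_n-p_n)/s_n$.

The first bound in (b) follows from $s_k\le2\eta_k^{1/2}$. In Algorithm 2 we have $\tau_k\varepsilon_k\le4f_k(y_k)$, and so $\tau_k^2\le4\eta_k/\varepsilon_k$. Since $s_k^2\le2L\tau_k\eta_k$, we get
$$s_k^4\le16L^2\eta_k^3/\varepsilon_k.$$
Hölder's inequality gives the second bound.

For Algorithm 1, (c) follows from $\inf\tau_n>0$. For Algorithm 2, it follows from $\rho_nf_n(y_n)^2\le\eta_n(2Lf_n(y_n)+\varepsilon_n)$.

To prove (d), note that (a) implies
$$\|x_{n+1}-z\|\le(1-(1-c)\alpha_n)\|x_n-z\|+\alpha_n(\|g(z)-z\|+\mu_n)+\mu_n'.$$
Thus the three sequences are bounded, and $\|x_{n+1}-p_n\|=\alpha_n\|g(y_n)-p_n\|\le M\alpha_n$. Hence
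$$\|x_{k+1}-x_k\|\le\|e_k\|+s_k+M\alpha_k.\tag{3.3}$$
So $\|A_jx_n-w_j^n\|$ and $\|A_jy_n-w_j^n\|$ are bounded by a multiple of the sum in (3.2). By (3.1),
$$q_j(w_j^n)\le\|\zeta_j^n\|\operatorname{dist}(w_j^n,Q_j^n)\le M\big(f_n(y_n)^{1/2}+\|A_jy_n-w_j^n\|\big).$$
By (A2), $q_j$ is Lipschitz on bounded sets, and (3.2) follows. □

The first bound in (b) is the usual estimate for controls with growing gaps, as in Tseng [15]. The second one is the source of the exponent $3/4$.

Our convergence theorem needs no regularity of the parameters. Put
$$a_n=\sum_{k\in W_n}\alpha_k,\qquad b_n=\sum_{k\in W_n}\varepsilon_k^{-1}.$$

**Theorem 3.2.** *Let $\{x_n\}$ be generated by Algorithm 1 or 2. Assume that*

(C1) $\|e_n\|\le\alpha_n\mu_n+\mu_n'$, *where* $\mu_n,\mu_n'\ge0$, $\mu_n\to0$ *and* $\sum\mu_n'<\infty$;

(C2) $\alpha_n\varepsilon_n\to0$.

*Assume also one of the following conditions:*

(C3) $\min\{d_na_n,\ a_n^3b_n\}\to0$;

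(C4) *$S$ has nonempty interior and* $a_n\to0$.

*Then $\{x_n\}$ converges strongly to the solution $z$ of (2.2).*

*Proof.* We have $a_n\le d_na_n$. For Algorithm 2, (C2) gives $a_n\le Mb_n$, and hence $a_n^4\le Ma_n^3b_n$. Thus $a_n\to0$ under either condition. It follows that $\min W_n\to\infty$ and $\sum_{W_n}\|e_k\|\to0$.

Under (C3), take $w=z$ and $r=0$. Under (C4), take any interior point $w$ of $S$ and a radius $r>0$ as in Lemma 3.1(a). Put
$$\bar\alpha_n=(1-c)\alpha_n,\qquad E_n=(1-\alpha_n)(\delta_0\eta_n+2rs_n).$$
By the inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ and convexity,
$$\begin{aligned}\|x_{n+1}-w\|^2&\le\alpha_nc\|y_n-w\|^2+(1-\alpha_n)\|p_n-w\|^2+2\alpha_n\langle g(w)-w,x_{n+1}-w\rangle\\&\le(1-\bar\alpha_n)\|x_n-w\|^2+M\|e_n\|-E_n+2\alpha_n\langle g(w)-w,x_{n+1}-w\rangle.\end{aligned}$$
With this constant $M$, (2.3) holds for
$$V_n=\|x_n-w\|^2+M\sum_{k\ge n}\mu_k',\qquad\delta_n=\frac{2\langle g(w)-w,x_{n+1}-w\rangle+M\mu_n}{1-c}+M\sum_{k\ge n}\mu_k'.$$

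Consider a subsequence on which (2.4) holds. On it $\eta_n=O(\alpha_n)$, so $f_n(y_n)\to0$ by Lemma 3.1(c) and (C2). Under (C3), Lemma 3.1(b) gives
$$\sum_{W_n}s_k=O\big(\min\{(d_na_n)^{1/2},(a_n^3b_n)^{1/4}\}\big)\to0.$$
Under (C4) we have $\sum_{W_n}s_k=O(a_n)\to0$, because $r>0$.

By (3.2) and (3.3), $\limsup q_j(A_jx_n)\le0$ and $x_{n+1}-x_n\to0$ along the subsequence. Since $q_j$ is weakly lower semicontinuous, all weak cluster points of $x_{n+1}$ along it lie in $S$.

Let $B$ be a closed ball containing $z$ and $\{x_n\}$. Lemma 2.4 now yields
$$\limsup_{n\to\infty}\|x_n-w\|^2\le\chi(w):=\frac2{1-c}\sup_{x\in S\cap B}\langle g(w)-w,x-w\rangle_+.$$
The function $\chi$ is continuous, and $\chi(z)=0$ by (2.2). This proves the theorem under (C3). Under (C4), let $w\to z$ through the interior of $S$. □

Next we estimate the rate. We shall use the identity
$$\alpha_nd_n=\big((\alpha_n\varepsilon_n)^{1/3}\big)^{3/4}\big(\alpha_n^3d_n^4/\varepsilon_n\big)^{1/4}\qquad(\varepsilon_n>0).\tag{3.4}$$
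Together with $d_n\ge1$, it shows that $\alpha_nd_n\le R_n$. For parameters of power type, $R_n\to0$ therefore implies $d_n=o(n)$.

**Theorem 3.3.** *Let $\{x_n\}$ be generated by Algorithm 1 or 2, and assume that*

(C5) *$\{\alpha_n\}$, $\{d_n\}$ and, for Algorithm 2, $\{\varepsilon_n\}$ are of power type.*

*If (1.1) has a linear error bound and $\|e_n\|=O(\alpha_n)$, then $\operatorname{dist}(x_n,S)=O(\min\{1,R_n\})$.*

*Proof.* The sequence $u_n=\operatorname{dist}(x_n,S)$ is bounded, so we may assume that $R_n\asymp n^{-\omega}$ with $\omega>0$.

Lemma 3.1(a) gives $\operatorname{dist}(p_n,S)^2\le\operatorname{dist}(y_n,S)^2-\delta_0\eta_n$. Both $\|y_n-x_n\|$ and $\|x_{n+1}-p_n\|$ are $O(\alpha_n)$. For nonnegative numbers, $u^2\le v^2-E$ implies $(u+t)^2\le(v+t)^2-E$. Hence, by induction,
$$u_{n+1}^2\le\Big(u_\ell+M\sum_{k=\ell}^n\alpha_k\Big)^2-\delta_0\sum_{k=\ell}^n\eta_k,\qquad\ell\le n.\tag{3.5}$$

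Let $n$ be large, and write $\alpha,d,\varepsilon$ for $\alpha_n,d_n,\varepsilon_n$. Put
$$\ell=n-3d,\qquad I=\{\ell,\dots,n\},\qquad a=\sum_I\alpha_k,\qquad E=\sum_I\eta_k.$$
Since $d=o(n)$, the parameters are constant on $I$ up to factors $1+o(1)$. In particular $a\asymp\alpha d$, and $W_k\subset I$ for every $k\in W_n$.

Choose $k\in W_n$ with $\eta_k\le E/d$. By (3.5), $u_{n+1}\le u_k+Ma$. Applying the error bound at $x_k$ and Lemma 3.1(b)–(d), we obtain
$$u_{n+1}\le M\Big(\alpha d+(E/d)^{1/2}+(\varepsilon E/d)^{1/4}+\min\{(dE)^{1/2},(d/\varepsilon)^{1/4}E^{3/4}\}\Big).\tag{3.6}$$
For Algorithm 1 the second entry of the minimum is omitted.

Suppose that $u_{n+1}>u_\ell-a$, and put $X=u_{n+1}+\alpha d$. Then (3.5) gives $E\le M\alpha dX$, and (3.6) becomes
$$X\le M\Big(\alpha d+(\alpha X)^{1/2}+(\alpha\varepsilon X)^{1/4}+\min\{(\alpha d^2X)^{1/2},(\alpha^3d^4/\varepsilon)^{1/4}X^{3/4}\}\Big).$$
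Comparing $X$ with the largest of the four terms, we get $X=O(R_n)$.

So there is $M_1$ such that, for every large $n$, either $u_{n+1}\le M_1(n+1)^{-\omega}$ or $u_{n+1}\le u_\ell-a$. Put $t_n=u_n-M_1n^{-\omega}$. Since $k^{-\omega}-(k+1)^{-\omega}=o(\alpha_k)$, there is $N$ such that for all $n\ge N$,
$$t_{n+1}\le0\qquad\text{or}\qquad t_{n+1}\le t_\ell-\frac12\sum_{k=\ell}^n\alpha_k.$$
If $t_{n+1}>0$, the second alternative can be applied repeatedly until the index is at most $N$. This gives $0<\sup_kt_k-\frac12\sum_{k=N}^n\alpha_k$, which fails for large $n$. Hence $t_n\le0$ eventually. □

We turn to the lower bounds. Identify $\mathbb R^2$ with $\mathbb C$, and consider the recursion
$$\begin{gathered}x_1=1,\qquad y_n=x_n+e_n,\qquad\nu_n=x_{\sigma(n)}/|x_{\sigma(n)}|,\\p_n=y_n-\varphi_n(\langle y_n,\nu_n\rangle_+)\nu_n,\qquad x_{n+1}=\alpha_n+(1-\alpha_n)p_n.\end{gathered}\tag{3.7}$$
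Here $\varphi_n$ gives the step length as a function of the residual.

Many small projections can turn a vector with little loss of norm. This is a classical device, used for example by Hundal [11]. In (3.7) the orbit has to supply the half-planes itself. It does so because a half-plane built almost a quarter of a turn earlier pushes the current point almost tangentially. After each turn we let the orbit rest near the positive axis, where the viscosity term restores the lost norm.

**Lemma 3.4.** *Let $\{\alpha_n\}$ and $\{d_n\}$ be of power type, and put*
$$h_n=\alpha_nd_n/200,\qquad v_n=1600/d_n,\qquad r_n=r_1n^{-\omega},$$
*where $0<r_1\le1/4$, $\omega\ge0$ and $h_n=o(r_n)$. Let $\varphi_n:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\varphi_n(t)\le t/4$ on $[0,1]$. Suppose that $\varphi_n(h_n/2)\ge r_nv_n$ for large $n$.*

*Then there are nondecreasing indices $\sigma(n)\in W_n$ and perturbations $e_n$, only finitely many of them nonzero, such that (3.7) is well defined and $|x_n|/r_n\to1$. Every point of the unit circle is a cluster point of $\{x_n/r_n\}$.*

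*Proof.* Put $\gamma_n=h_n/r_n$, so that $\gamma_n\to0$. For large $n$ the hypotheses give
$$v_n\le\gamma_n/8,\qquad\alpha_n=h_nv_n/8=r_n\gamma_nv_n/8.$$
In particular $d_n\to\infty$. Since $\alpha_nd_n\to0$, we also have $d_n=o(n)$.

Hence, for $|k-N|\le d_N$, each of $\alpha_k,d_k,h_k,v_k,\gamma_k$ equals its value at $N$ times $1+o(1)$. In the same range,
$$|r_k-r_N|=O(\omega r_Nd_N/N)=o(h_N),\tag{3.8}$$
because $\omega r_N\to0$ and $\inf N\alpha_N>0$. All asymptotic terms below refer to $N\to\infty$ and are uniform in the other data.

Call a pair $K<N$ *admissible* if $x_1,\dots,x_N$ have been constructed, $\sigma(N-1)\le K$, and the arguments $\theta_k$ of $x_K,\dots,x_N$ can be chosen so that:

(P1) $\big||x_N|-r_N\big|\le h_N$ and $N-K\le d_N/2$;

(P2) $|\theta_{k+1}-\theta_k|\le\gamma_N$ for $K\le k<N$, and $\theta_k\le1$ for $K\le k\le N$;

(P3) $\theta_N\ge-1$ and $\theta_K+\pi/2-\theta_N\le3\gamma_N$.

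*Step 1: the first pair.* Take $K$ large and $N=K+\lceil2/\gamma_K\rceil$, so that $N-K\le1+d_K/6400$. Put $\sigma(n)=\min\{n,K-1\}$ for $n<N$. These indices belong to $W_n$.

For $n\le K-3$, choose $e_n$ so that $y_n=0$. Then $x_{n+1}=\alpha_n>0$. Next prescribe $x_{K-1}=e^{3\pi i/4}$, and let $x_K,\dots,x_N$ be equally spaced on the quarter circle from $-ir_N$ to $r_N$. These points are produced by the choice
$$y_n=(x_{n+1}-\alpha_n)/(1-\alpha_n),\qquad K-2\le n<N,$$
provided that $\langle y_n,\nu_n\rangle\le0$. For $n=K-2$ this holds because $\nu_n=1$. For $n\ge K-1$ it holds because
$$\langle x_{n+1}-\alpha_n,e^{3\pi i/4}\rangle\le(\alpha_n-r_N)/\sqrt2\le0.$$
The pair $(K,N)$ is admissible. From now on $e_n=0$.

We show that every admissible pair with $N$ sufficiently large leads to a later one. Write $r,h,v,\gamma$ for the values at $N$.

*Step 2: one turn.* For $n\ge N$, as long as $\theta_n<2\pi$, let $\sigma(n)$ be the least $k\in[K,n]$ such that $\theta_k+\pi/2-\theta_n\ge\gamma$. The index $k=n$ passes this test. Put
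$$\psi_n=\theta_{\sigma(n)}+\pi/2-\theta_n.$$
Assume inductively that $n\le N+d_N$, that $\big||x_n|-r\big|\le40h$, and that the earlier steps of the turn satisfy $0<\theta_{k+1}-\theta_k\le\gamma$.

If $\sigma(n)=K$, then $\psi_n\le3\gamma$ by (P3). If $\sigma(n)>K$, then $\psi_n\le2\gamma$ by minimality. Thus the residual $t_n=\langle x_n,\nu_n\rangle=|x_n|\sin\psi_n$ and the step length $s_n=\varphi_n(t_n)$ satisfy
$$(1-o(1))h\le t_n\le(3+o(1))h,\qquad(1-o(1))rv\le s_n\le t_n/4.$$
The viscosity term moves the point by
$$|x_{n+1}-p_n|\le2\alpha_n\le(\tfrac14+o(1))\gamma s_n.\tag{3.9}$$
Since $p_n=e^{i\theta_n}(|x_n|+is_ne^{i\psi_n})$, we can choose the next argument so that
$$\theta_{n+1}-\theta_n=(1+o(1))\frac{s_n}r\in\big[(1-o(1))v,\ (\tfrac34+o(1))\gamma\big].\tag{3.10}$$
Moreover $|x_n|^2-|p_n|^2=s_n(2t_n-s_n)$, and therefore
$$(\tfrac78-o(1))\gamma s_n\le|x_n|-|p_n|\le(3+o(1))\gamma s_n.$$
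Combining this with (3.9) and (3.10), we obtain
$$\tfrac12h(\theta_{n+1}-\theta_n)\le|x_n|-|x_{n+1}|\le4h(\theta_{n+1}-\theta_n).\tag{3.11}$$

The angle covered never exceeds $8$, so (3.10) and (3.11) preserve the inductive assumptions. The indices $\sigma(n)$ are nondecreasing because $\theta_n$ increases.

Let $N'$ be the first index with $\theta_{N'}\ge2\pi$. The whole turn covers an angle between $5$ and $8$. Hence
$$N'-N\le9/v,\qquad r-33h\le|x_{N'}|<r.$$
Put $K'=\sigma(N'-1)$. Then $\theta_{K'}=3\pi/2+O(\gamma)$, so $K'>N$ by (P2). Consequently $\psi_{N'-1}\le2\gamma$. The last increment of the argument is at most $(\frac14+o(1))\psi_{N'-1}$. After subtracting $2\pi$ from all arguments, we find that $\phi=\theta_{K'}+\pi/2$ satisfies
$$0\le\phi-\theta_{N'}\le2\gamma,\qquad0\le\phi\le3\gamma.$$

*Step 3: the rest.* For $n\ge N'$ keep $\sigma(n)=K'$, and write $x_n=e^{i\phi}(\xi_n-it_n)$ with real $\xi_n,t_n$. Then $t_n=\langle x_n,\nu_n\rangle$, and initially
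$$r-34h\le\xi_{N'}<r,\qquad0\le t_{N'}\le2h.$$
While $0\le t_n\le1$, the recursion reads
$$\xi_{n+1}=\xi_n+\alpha_n(\cos\phi-\xi_n),\qquad t_{n+1}=(1-\alpha_n)(t_n-\varphi_n(t_n))+\alpha_n\sin\phi.$$
Stop at the first index $N''$ with $\xi_{N''}\ge r$. Since $r\le1/4$, each step increases $\xi_n$ by at least $\alpha_N/2=hv/16$. Thus
$$N''-N'\le544/v+1,\qquad N''-N\le560/v=0.35\,d_N.$$
We also have $0\le t_{n+1}\le t_n+3\gamma\alpha_n$. So $0\le t_n\le(2+o(1))h$ throughout the rest, and $|x_{n+1}-x_n|\le t_n/4+2\alpha_n\le(\frac12+o(1))h$. It follows that
$$0\le\phi-\theta_n\le(2+o(1))\gamma,\qquad|\theta_{n+1}-\theta_n|\le(\tfrac12+o(1))\gamma,\qquad|x_{N''}|=r+o(h).$$
These estimates, together with (3.8), (3.10) and $K'>N$, show that $(K',N'')$ is admissible.

For $N\le n<N''$ we have $n-\sigma(n)\le N''-K\le0.85\,d_N<d_n$, so $\sigma(n)\in W_n$. We also have $|x_n|=r_n(1+O(\gamma))$. Repeat Steps 2 and 3 indefinitely. Then $|x_n|/r_n\to1$, and the orbit makes infinitely many turns with angular increments tending to zero. □

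**Theorem 3.5.** *Assume* (C5). *Fix any sequence $\{\tau_n\}$ with $0<\inf\tau_n\le\sup\tau_n<\infty$ for Algorithm 1, or any sequence $\{\rho_n\}$ allowed in Algorithm 2. Then there are a problem (1.1) with $m=1$ and a linear error bound, a constant mapping $g$, and a run of the algorithm such that*
$$\liminf_{n\to\infty}\frac{\operatorname{dist}(x_n,S)}{\min\{1,R_n\}}>0.\tag{3.12}$$
*In this run $\sigma_1(n)$ is nondecreasing and only finitely many $e_n$ are nonzero.*

*For Algorithm 1, and for Algorithm 2 with $\inf\varepsilon_n>0$, one can take $H=\mathbb R^2$, $q_1=\|\cdot\|$ and $A_1$ a positive multiple of the identity, so that $S=\{0\}$. If in addition $\alpha_n\varepsilon_n\to0$ but $R_n\not\to0$, then the cluster points of $\{x_n\}$ form a circle of positive radius around the solution.*

*Proof.* We first reduce the algorithms to (3.7). Take $\lambda_1=1$ and $A_1=\sqrt{J\beta}\,I$, with $J,\beta>0$ chosen below.

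In the two planar cases, take $H=H_1=\mathbb C$, $q_1=|\cdot|$, $g\equiv1$ and $J=1$. The subgradient is $\zeta^n=\nu_n$.

In the remaining case, take $H=H_1=\mathbb C\times\ell_2$, $g\equiv(1,0)$, $J=10$ and
$$q_1(x,y)=|x|+3\|y_+\|,$$
where $y_+$ is the coordinatewise positive part. Start at $(1,0)$ and perturb only the first component. At step $n$ use $\zeta^n=(\nu_n,3\mathbf u_n)$, where $\nu_n$ is formed from the first components and $\mathbf u_n$ is the $n$th unit vector. By induction, the second component of $x_n$ is nonpositive and supported in $\{1,\dots,n-1\}$. Thus $q_1\ge\langle\zeta^n,\cdot\rangle$, with equality at $w_1^n$, and so $\zeta^n$ is a subgradient there.

In each case a linear error bound holds, $Q_1^n=\{y:\langle\zeta^n,y\rangle\le0\}$ and $\|\zeta^n\|^2=J$. The complex component of the iterates follows (3.7), and its modulus is $\operatorname{dist}(x_n,S)$. The step functions of the two algorithms are, respectively,
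$$\varphi_n(t)=\tau_n\beta t,\qquad\varphi_n(t)=\frac{\rho_n\beta^2t^3}{2(J\beta^2t^2+\varepsilon_n)}.$$
Both are nondecreasing. For Algorithm 1, take $\beta=1/(4\sup\tau_n)$, so that $\tau_nL\le1/4$. For Algorithm 2, take $\beta^2=\frac18\min\{1,\inf\varepsilon_n\}$ in the planar case and $\beta^2=\frac18$ otherwise. Then there is $\kappa>0$ such that
$$\kappa\min\{t,t^3/\varepsilon_n\}\le\varphi_n(t)\le\tfrac14\min\{t,t^3/\varepsilon_n\},\qquad0<t\le1.\tag{3.13}$$

Let $R_n'$ denote the minimum in (1.5), and put $R_n''=\alpha_n+(\alpha_n\varepsilon_n)^{1/3}$. By (C5), one of the following two cases occurs.

*Case 1: $\min\{1,R_n\}=O(R_n'')$.* Take $\sigma(n)=n$ and $e_n=0$. The orbit of (3.7) stays in $(0,1]$, and $x_{n+1}\ge\alpha_n$. This settles Algorithm 1.

For Algorithm 2, choose $t_n=t_1n^{-\omega}\asymp\min\{1,(\alpha_n\varepsilon_n)^{1/3}\}$ with $\omega\ge0$. Take $t_1$ so small that $t_n\le1/4$ and $8t_n^3\le\alpha_n\varepsilon_n$ for all $n$. If $x_n\ge2t_n$, then $x_{n+1}\ge\frac34x_n\ge t_{n+1}$. If $x_n<2t_n$, then $\varphi_n(x_n)\le\alpha_n/4$, and so $x_{n+1}\ge x_n-\alpha_n/4+\alpha_n/2\ge x_n$. By induction $x_n\ge t_n$ for all $n$, and (3.12) follows.

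*Case 2: $R_n''=o(\min\{1,R_n\})$.* Then $R_n'/R_n\to1$. As a function of $d_n$, the quantity $R_n'$ is increasing, and it equals $1$ at
$$D_n=\max\{\alpha_n^{-1/2},\ \varepsilon_n^{1/4}\alpha_n^{-3/4}\}.\tag{3.14}$$
Replace $d_n$ by $\min\{d_n,\lceil D_n\rceil\}$, which only restricts the delays. The new $R_n'$ is asymptotic to the original $\min\{1,R_n\}$, and still $R_n''=o(R_n')$.

From $\alpha_n=o(\alpha_nd_n^2)$ we get $d_n\to\infty$. For Algorithm 2, (3.4) also gives $\alpha_nd_n=o(\alpha_n^3d_n^4/\varepsilon_n)$. Therefore $\alpha_nd_n=o(R_n')$. By (3.13), for large $n$,
$$d_n\varphi_n(\alpha_nd_n/400)\ge400^{-3}\kappa R_n'.$$
So Lemma 3.4 applies with $r_n=r_1n^{-\omega}\asymp R_n'$ and $r_1$ sufficiently small. This proves (3.12).

Finally, if $\alpha_n\varepsilon_n\to0$ and $R_n\not\to0$, we are in Case 2 with $\omega=0$. The last assertion then follows from Lemma 3.4. □

The next bound holds for every step size rule.

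**Theorem 3.6.** *Let $\{\alpha_n\}$ and $\{d_n\}$ be of power type. Take $H=\mathbb R^2$, $m=1$, $A_1=I$, $q_1=\|\cdot\|_\infty$, $g\equiv(1,1)$ and $e_n=0$. There are indices $\sigma_1(n)\in W_n$ and a selection of subgradients such that, for arbitrary $x_1$ and arbitrary step sizes in (1.2),*
$$\limsup_{n\to\infty}\frac{\operatorname{dist}(x_n,S)}{\min\{1,\alpha_nd_n\}}>0.$$

*Proof.* Here $S=\{0\}$, and at every point we can select a subgradient from $\{(\pm1,0),(0,\pm1)\}$. For a small fixed $\kappa>0$, put $k_N=\lceil\kappa\min\{d_N,1/\alpha_N\}\rceil$. For large $N$ we have $k_N\le N$, and $N\in W_n$ whenever $N\le n<N+k_N$. For all large $N$ that are powers of $4$, put $\sigma_1(n)=N$ on this range. Put $\sigma_1(n)=n$ elsewhere.

On each such range, one coordinate $\xi_n$ of $x_n$ is not affected by the gradient step. Therefore
$$\xi_{N+k_N}-P\xi_N=1-P,\qquad P=\prod_{N\le n<N+k_N}(1-\alpha_n).$$
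Thus $\max\{\|x_N\|,\|x_{N+k_N}\|\}\ge(1-P)/2\asymp\min\{1,\alpha_Nd_N\}$. The last quantity has the same order at $N$ and at $N+k_N$. □

**Remark 3.7.** The step size condition of [17, Theorem 3.1] implies $\sup\tau_n<2/L$. Hence Theorem 3.2 with $d_n\equiv1$ contains both convergence theorems of [17].

**Remark 3.8.** Theorem 3.5 is a worst-case statement, and it makes no claim about prescribed or random delays. Its perturbations serve only to create the initial quarter circle. In the planar examples $q_1$ is differentiable along the orbit, so no choice of subgradients is involved. The example for $\varepsilon_n\to0$ does use the freedom to choose $\zeta_j^n$ anew at each step.

## 4. Corollaries

### 4.1. The critical delay and the best safeguard

**Corollary 4.1.** *Assume* (C5). *For Algorithm 1 or 2 with given parameters, the following statements are equivalent.*

(i) *$x_n\to z$ for every problem and contraction to which the algorithm applies, every starting point, every choice in (3.1) and all summable perturbations.*

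(ii) $R_n\to0$.

(iii) *$\alpha_n\varepsilon_n\to0$ and $d_n=o(D_n)$, where $D_n$ is given by (3.14).*

*Proof.* Statements (ii) and (iii) are equivalent by (1.5). Theorem 3.5 shows that (i) implies (ii). If (ii) holds, then $d_n=o(n)$. Hence $a_n\asymp\alpha_nd_n$ and, for Algorithm 2, $b_n\asymp d_n/\varepsilon_n$. Thus (C2) and (C3) hold, and Theorem 3.2 gives (i). □

**Corollary 4.2.** *Assume* (C5). *In the table below, the second column is necessary and sufficient for statement* (i) *of Corollary 4.1. When it holds, the third column is the exact worst-case order of $\operatorname{dist}(x_n,S)$ over problems with a linear error bound and perturbations $\|e_n\|=O(\alpha_n)$.*

| Method | Tolerated delays | Worst-case order |
|---|---|---|
| Algorithm 1 | $d_n=o(\alpha_n^{-1/2})$ | $\alpha_nd_n^2$ |
| Algorithm 2, $\varepsilon_n$ constant | $d_n=o(\alpha_n^{-3/4})$ | $\alpha_n^{1/3}+\alpha_n^3d_n^4$ |
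| Algorithm 2, $\varepsilon_n=\alpha_n^2d_n^3$ | $d_n=o(\alpha_n^{-1})$ | $\alpha_nd_n$ |

*No step size rule in (1.2) improves either entry of the last row.*

*Proof.* Evaluate (1.5), and apply Corollary 4.1 and Theorems 3.3, 3.5 and 3.6. In the last row $R_n=2\alpha_nd_n$. □

The safeguard in the last row requires knowledge of the bound $d_n$. By Corollary 4.1, a bounded safeguard of power type cannot go beyond the exponent $3/4$. To go further one must drop the boundedness of $\{\varepsilon_n\}$ assumed in [17].

### 4.2. The split common fixed point problem with multiple output sets

Let $T_j:H_j\to H_j$ be nonexpansive and let $Q_j=\operatorname{Fix}(T_j)$. In place of (A2) and (3.1), use the sets
$$Q_j^n=\{y\in H_j:\|y-T_jw_j^n\|\le\|y-w_j^n\|\}\supset Q_j.\tag{4.1}$$
Each of them is a half-space or the whole space, and requires one evaluation of $T_j$.

**Corollary 4.3.** *With the sets (4.1), Theorem 3.2 remains true. Corollary 4.1 remains true for Algorithm 1, and for Algorithm 2 with $\inf\varepsilon_n>0$.*

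*Proof.* We have $\|w_j^n-T_jw_j^n\|=2\operatorname{dist}(w_j^n,Q_j^n)$, and $y\mapsto\|y-T_jy\|$ is Lipschitz. Hence Lemma 3.1 holds with this function in place of $q_j$. In the proof of Theorem 3.2, Lemma 2.3 replaces weak lower semicontinuity.

For necessity, take $T_1=-I$ on $\mathbb R^2$. Then (4.1) is $\{y:\langle w_1^n,y\rangle\le0\}$, which is the half-plane used in Theorem 3.5. □

## 5. Examples

**Example 5.1.** The rotation can be seen in closed form for a constant delay. Take $H=\mathbb C$, $m=1$, $A_1=I$, $q_1=|\cdot|$, $\lambda_1=\tau_n=1$, $g=0$ and $e_n=0$. Let $d\ge2$, $\sigma_1(n)=n-d+1$ and $\psi=\pi/(2d)$. Then
$$x_n=(\cos\psi)^ne^{in\psi}\prod_{k<n}(1-\alpha_k)$$
satisfies (1.2) for all $n\ge d$. Indeed, the boundary of the half-plane built at $x_{n-d+1}$ lies at the angle $\psi$ ahead of $x_n$. Without delay, one projection solves this problem. On this orbit, each projection reduces the norm only by the factor $\cos\psi=1-\pi^2/(8d^2)+O(d^{-4})$.

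**Example 5.2.** The first experiment of [17] uses $\alpha_n\asymp n^{-1/2}$ and $\varepsilon_n=0.1$. For these parameters the critical delay is $n^{1/4}$ for Algorithm 1 and $n^{3/8}$ for Algorithm 2.

Take $d_n=\lceil n^{1/3}\rceil$. After finitely many perturbations, Algorithm 1 can circle the solution of a planar problem forever. Under such perturbations Algorithm 2 converges strongly on every problem satisfying (A1) and (A2). Under a linear error bound it satisfies $\operatorname{dist}(x_n,S)=O(n^{-1/6})$, and by Theorem 3.6 no step size rule has a better worst-case order.

This failure of Algorithm 1 requires $S$ to have empty interior. If $S$ has an interior point, then by (C4) both algorithms converge for all delays $d_n=o(n^{1/2})$.
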